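# How Many Strategically Selected Samples Certify a Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

An *agent* holds $n$ genuine samples from some distribution and shows a *principal* any $m$ of them. The principal wants to accept if the distribution is a given $g$, and to reject if it is $\varepsilon$-far from $g$, with error probability at most $\delta$. The agent always wants her to accept. We determine the least sufficient $m$, up to absolute constant factors, for every $g$ on a finite set. It is $\ln(1/\delta)/\varepsilon$ times a truncated Shannon entropy of $g$. For the uniform distribution on $k$ values and constant $\delta$, this is $\Theta(\varepsilon^{-1}\log\min\{k,1/\varepsilon\})$, whereas a principal who draws her own samples needs $\Theta(\sqrt k/\varepsilon^2)$. Our policy reads samples as arcs of directed graphs and asks for cycles. The matching lower bound holds for all policies and all $n$.

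## 1. Introduction

Someone who must judge a dataset can often inspect only a small part of it, chosen by its owner. Zhang, Cheng & Conitzer (2019a) modeled this as a game. A *principal* commits to a *policy* that says which reports of $m$ samples she accepts. An *agent* then searches his $n$ samples for such a report. He can omit samples but cannot forge them. Their results concern a fixed list of good and bad distributions.

Often, however, the principal knows only what the data should look like. Suppose a vendor (the agent) offers $n$ signed records and claims that they were drawn from a certain population. A buyer (the principal) can afford to authenticate a few records, and the vendor decides which ones to hand over. The population has many categories. The vendor's source might miss a few of them entirely, or slightly underrepresent half of them. The buyer needs one policy that guards against all such defects.

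Even honestly drawn records would be of limited use to her, since the number she needs grows with the square root of the number of categories. Yet the vendor's freedom also gives her an option: she can ask for a pattern that takes a search of the whole dataset to find. We ask how short a report can then be.

### 1.1. Our Results

Let $g$ be a distribution on $k$ values, and call a distribution bad if its total variation distance from $g$ is at least $\varepsilon$. Let $\delta$ be the permitted error probability, and let $L=\ln(1/\delta)$. We consider three questions.

1. Can a report whose size is independent of $k$ rule out all bad distributions?
2. Which property of $g$ determines the size of the report?
3. How much data must the agent have?

The answer to question (1) is yes. A deterministic policy succeeds with $O((L/\varepsilon)\ln(1/\varepsilon))$ reported samples (Theorem 1).

Our main result answers question (2). The least sufficient report size is

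$$
m^*=\Theta\Big(\frac{L}{\varepsilon}\,H\Big),\qquad\text{where}\quad H=\sum_{x}g(x)\ln\Big(2+\frac{1}{\varepsilon+Lg(x)}\Big),\tag{1}
$$

with absolute constants (Theorems 1 and 2). For fixed $g$ and $\delta=1/3$, as $\varepsilon\to0$, the quantity $H$ is within a constant factor of one plus the Shannon entropy of $g$. For uniform $g$, which is the worst case, it is of order $\ln(2+\min\{1/\varepsilon,k/L\})$ (Corollary 1).

As for question (3), the optimal order of $m$ is attained with $n=k\cdot\mathrm{poly}(L/\varepsilon)$ (Theorem 1). Linear growth in $k$ is necessary if $m$ is to stay bounded (Proposition 2).

### 1.2. Related Research

The closest work is Zhang et al. (2019a). We use their model, including their idea of letting a policy depend on irrelevant attributes of the samples. Their Theorem 3 handles one known bad distribution, and gives $m=O(L/\varepsilon^2)$ when the largest likelihood ratio is $1+\Theta(\varepsilon)$. For several bad distributions they analyze $m=1$ and prove a hardness result for larger $m$. We handle all $\varepsilon$-far distributions at once, with a shorter report. Zhang et al. (2019b) study agents who transform their samples.

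In economics, Di Tillio et al. (2021) compare the information in selected and in random samples, and Glazer & Rubinstein (2004) study persuasion with limited verification. Wang (2026) studies selective reporting to a verifier who can make a few lookups of her own. Entropies arise there as communication rates. These papers do not address testing against all distant alternatives.

In *identity testing*, the samples are drawn honestly. The worst-case sample complexity is $\Theta((\sqrt{kL}+L)/\varepsilon^2)$ (Paninski, 2008; Diakonikolas et al., 2018). For a given $g$, Valiant & Valiant (2017) give bounds in terms of a truncated $2/3$-quasinorm, and X. Zhang (2026) gives the order for all parameters. Formula (1) is the counterpart for selected samples. An untrusted prover who only sends messages (Chiesa & Gur, 2018) does not reduce the cost of testing uniformity (Herman & Rothblum, 2022). Our agent helps because his samples cannot be forged. A tester that can query exact probabilities needs $\Theta(1/\varepsilon)$ queries for constant $\delta$ (see Canonne & Rubinfeld, 2014), and our policy imitates such a tester.

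In *set lower bound protocols* (Goldwasser & Sipser, 1986), a prover shows that a set is large by exhibiting elements with prescribed hash values. Chaidos et al. (2024) use hash chains to certify the size of one set within a factor $1+\varepsilon$ by revealing about $L/\varepsilon$ elements, and show that this is nearly optimal. Our policy belongs to this line of work. It also uses the familiar fact that lower bounds on probabilities suffice when they must sum to one (e.g., Goldreich et al., 2002). Our additional difficulty is that the missing mass may be spread over many sets, in unknown proportions. The factor $H$ is the cost of this uncertainty.

Several ingredients have precedents. Cycles in hashed graphs serve as proofs of work (Tromp, 2015). The limiting probability that a sparse random digraph is acyclic is known (Ralaivaosaona et al., 2020), and we prove the finite estimates we need. Our lower bound uses a version of Paninski's random perturbation with many scales, and an inequality similar in spirit to Fourier bounds for narrow DNF formulas (Mansour, 1995).

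## 2. Preliminaries

A *type* is a distribution $\theta$ on $[k]$, where $k\ge2$. A *sample* consists of a *value* $x\sim\theta$ and an independent uniform *tag* in $(0,1)$, which stands for irrelevant information. This is the piecewise constant setting of Zhang et al. (2019a): the value names the piece, and the tag is the position inside it. The agent's *dataset* consists of $n$ independent samples, and the principal knows $n$.

A *policy of size $m$*, where $m\le n$, is a measurable family of *accepted reports*, each a set of at most $m$ samples. Requiring exactly $m$ samples makes no difference, because the principal can allow padding. The agent submits an accepted report whenever he has one. So we call a set of samples *accepted* if it contains an accepted report, and write $p(\theta)$ for the probability that a dataset of type $\theta$ is accepted.

**Definition 1.** A policy *certifies* $g$ if $p(g)\ge1-\delta$, and $p(b)\le\delta$ for every $b$ with $d_{\rm TV}(b,g)\ge\varepsilon$. Let $m^*$ be the least $m$ such that, for some $n$, a policy of size $m$ certifies $g$.

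Throughout, $0<\delta\le1/3$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. Thus $L>1$, and $\ln 2\le H\le\ln(2+1/\varepsilon)$. All unspecified constants are absolute.

Our policy is deterministic. Our lower bounds also hold for random mixtures of policies, because the inequalities we use about a single policy are preserved by averaging.

### 2.1. Illustrative Examples

The following examples are informal, and the proofs do not rely on them. In each, the principal picks a value $x\sim g$ and wants evidence that $u=\theta(x)/g(x)$ is not below $1$.

**Example 1.** She asks for a sample of value $x$ with its tag in an interval where $g$ would produce one such sample on average. The agent succeeds with probability about $1-e^{-u}$, which is smooth at $u=1$. If half the mass has $u=1+2\varepsilon$ and half has $u=1-2\varepsilon$, the first-order effects cancel. His overall chance drops by only $\Theta(\varepsilon^2)$.

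**Example 2.** She asks for $t$ samples from a longer interval. The count fluctuates by about $\sqrt t$, so she needs $t$ of order $1/\varepsilon^2$ to notice that $u=1-\varepsilon$.

**Example 3.** She assigns a short tag interval to each ordered pair of $M$ vertices. A sample of value $x$ in that interval counts as an arc. The lengths are chosen so that the mean outdegree is $u$, and she asks for a directed cycle. For large $M$, the number of cycles of length $t$ is about Poisson with mean $u^t/t$. So the agent succeeds with probability about

$$
1-\exp\Big(-\sum_{t\ge1}u^t/t\Big)=\min\{1,u\}.
$$

A surplus in one value now cannot make up for a deficit in another. Averaged over $x\sim g$, the success probability is $1-d_{\rm TV}(\theta,g)$. At $u=1$, the shortest cycle is longer than $t$ with probability of order $1/t$. Raising the mean outdegree by a factor $1+\Theta(\varepsilon)$ cuts this tail off near $1/\varepsilon$, so the expected report has $O(\ln(1/\varepsilon))$ samples.

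## 3. Basic Results

This section collects two simple lower bounds and a reduction to datasets of random size.

### 3.1. Short Reports Survive Small Changes

**Lemma 1.** *Let $c\in[0,1]$. Suppose $n$ samples are generated in sequence. Given the earlier ones, each takes every value $x$ with probability at least $c\,g(x)$ and has an independent uniform tag. Then a policy of size $m$ accepts them with probability at least $c^m p(g)$.*

*Proof.* Start with a dataset of type $g$. Keep each sample independently with probability $c$, and otherwise redraw it from the remainder of the required conditional law. If the original dataset contains an accepted report, that report is kept with probability at least $c^m$. $\square$

**Proposition 1.** *Every policy that certifies $g$ has size $m\ge L/(8\varepsilon)$.*

*Proof.* Choose $y$ with $g(y)\le1/2$, and let $b=(1-2\varepsilon)g+2\varepsilon\mathbf 1_y$. Then $d_{\rm TV}(b,g)\ge\varepsilon$. Lemma 1 gives $\delta\ge(1-2\varepsilon)^m(1-\delta)\ge e^{-4\varepsilon m}(1-\delta)$. Finally, $\ln((1-\delta)/\delta)\ge L/2$. $\square$

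**Proposition 2.** *Let $k$ be even. If a policy of size $m$ certifies the uniform distribution on $[k]$, then $n\ge\min\{k/4,\,kL/(8m)\}$.*

*Proof.* Suppose $n\le k/4$. Draw the samples from the uniform distribution on a random half of $[k]$, which is always bad. Given a history with $s$ distinct values, each seen value comes next with probability $2/k$. Each unseen value does so with probability $(1-2s/k)/(k-s)$. Lemma 1 therefore applies with $c=1-2n/k$, and gives $\delta\ge e^{-4mn/k}(1-\delta)$. $\square$

### 3.2. Fixed vs. Random Dataset Size

Fix a policy of size $m$. For $v\in[0,\infty)^k$, draw independently a Poisson number of samples of each value $x$, with mean $v_x$ and uniform tags. Let $F(v)$ be the probability that the resulting set is accepted.

**Lemma 2.** *The function $F$ is nondecreasing in each coordinate, and $F(cv)\ge c^mF(v)$ for $0<c\le1$. If $\gamma:=4\sqrt{L/n}\le1/2$, then for every type $\theta$,*

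$$
F((1-\gamma)n\theta)-\delta/10\ \le\ p(\theta)\ \le\ F((1+\gamma)n\theta)+\delta/10 .
$$

*Proof.* Adding samples preserves acceptance. Keeping each sample with probability $c$ preserves a given report with probability at least $c^m$. For the last claim, the Poisson tail bounds show that each of $\Pr[\mathrm{Poi}((1-\gamma)n)>n]$ and $\Pr[\mathrm{Poi}((1+\gamma)n)<n]$ is at most $e^{-\gamma^2n/3}\le\delta/10$. $\square$

## 4. A Policy That Asks for Cycles

We would like to repeat Example 3 about $L/\varepsilon$ times. A frequent value would then be tested many times. We replace $a$ tests of one value by a single test in a graph with $a$ layers. This lowers their cost from about $a\ln(1/\varepsilon)$ to about $a\ln(1+1/(a\varepsilon))$, which is how the entropy arises.

### 4.1. One Value

Let $G(a,M,\alpha)$ be the random digraph on $\mathbb Z_a\times[M]$ in which each of the $aM^2$ arcs from a layer $i$ to layer $i+1$ is present independently with probability $\alpha$. For $a=1$ these arcs include loops. Cycles are directed and repeat no vertex. Their lengths are multiples of $a$.

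**Lemma 3.** *The graph $G(a,M,\alpha)$ has a cycle with probability at most $\min\{1,M\alpha\}^a$.*

*Proof.* Assume $M\alpha<1$. By Harris's inequality, decreasing events are positively correlated. So the probability of having no cycle is at least

$$
\prod_C(1-\alpha^{|C|})=\exp\Big(-\sum_C\sum_{j\ge1}\frac{\alpha^{j|C|}}{j}\Big),
$$

where $C$ ranges over all possible cycles. There are $M^{at}$ possible closed walks of length $at$ that start in layer $0$. A cycle of length $as$, traversed $j=t/s$ times, gives $s=t/j$ of them. Different pairs $(C,j)$ give different walks. Hence the double sum is at most $\sum_{t\ge1}(M\alpha)^{at}/t=-\ln(1-(M\alpha)^a)$. $\square$

The next lemma shows that short cycles appear just above $M\alpha=1$.

**Lemma 4.** *Let $\eta>0$ and $\lambda=\eta/2$. Let $a,\Lambda,M$ be positive integers with $a\le1/\eta\le\Lambda$ and $M\ge2\Lambda^4e^{2\eta\Lambda}$, and let $\alpha\ge e^\eta/M$. Let $\Gamma$ be the length of a shortest cycle of $G(a,M,\alpha)$, with $\Gamma=\infty$ if there is none. Put $Y=\Gamma$ if $\Gamma\le\Lambda$, and $Y=0$ otherwise. Then*

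$$
\Pr[\Gamma>\Lambda]\le\exp\big(1-e^{\eta\Lambda-1}/\Lambda\big),\qquad 
\mathbb E\,e^{\lambda Y}\le1+9\lambda a\ln\Big(1+\frac1{\lambda a}\Big).
$$

The proof uses Janson's inequality and is given in Appendix A.

### 4.2. All Values

**Theorem 1.** *There is a constant $C$ such that, for every $g$ on $[k]$ and every $n\ge Ck(L/\varepsilon)^{14}$, a deterministic policy of size at most $CLH/\varepsilon$ certifies $g$.*

The agent can respond optimally to this policy by computing shortest cycles. We have not tried to optimize the exponent $14$.

*Proof.* First, use the tags to split each value with $g(x)>1/L$ into $\lceil Lg(x)\rceil$ equally likely values, and rescale the tags to be uniform again. This preserves total variation distances and adds at most $L$ values. Each new value has $g$-mass at least $1/(2L)$, so $H$ at most doubles. From now on, $g(x)\le1/L$ for all $x$, and there are $k'\le k+L$ values.

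**The policy.** Set

$$
\eta=\frac{\varepsilon}{12},\quad \lambda=\frac\eta2,\quad N=\frac{10L}{\varepsilon},\quad \Lambda=\Big\lceil\frac{4\ln N}{\eta}\Big\rceil,\quad M=\big\lceil2\Lambda^4e^{2\eta\Lambda}\big\rceil=O(N^{13}).
$$

Call $x$ *active* if $g(x)\ge\eta/k'$. The active values have total $g$-mass at least $1-\eta$. For active $x$, let

$$
a_x=\lceil Ng(x)\rceil\le1/\eta,\qquad q_x=\min\{1,Ng(x)\}.
$$

For each active $x$ we define a graph $G_x$ with $a_x$ layers of $M$ vertices. Assign disjoint tag intervals in $(1/2,1)$ to its $a_xM^2$ possible arcs, each of length $e^{3\eta}/(ng(x)M)$. A sample of value $x$ whose tag lies in an interval supplies the corresponding arc. The intervals for one value have total length at most $2M(N+k'/\eta)/n$, so they fit if $C$ is large enough.

A *seed* is a sample of any value whose tag lies in $(0,4L/n)\subseteq(0,1/2)$. Its relative position $\omega\in(0,1)$ in this interval determines a set $T(\omega)$ of *challenged* values. We fix the map $T$ so that, for uniform $\omega$, each active $x$ is challenged independently with probability $q_x$.

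Let $m=1+\lceil126NH+3L/\lambda\rceil=O(LH/\varepsilon)$. The principal accepts a report of at most $m$ samples if it contains a seed and, for each value $x$ challenged by that seed, a cycle in $G_x$.

For large $C$ we have $m\le n$ and $\gamma\le\eta/2$. By Lemma 2, it suffices to prove that $F(e^\eta nb)\le0.9\delta$ for bad $b$, and that $F(e^{-\eta}ng)\ge1-0.9\delta$. In these Poisson datasets, the seeds and all the arcs are independent.

**Bad types.** Each arc of $G_x$ is present with probability at most $e^{4\eta}b(x)/(g(x)M)$. Put $y_x=\min\{1,e^{4\eta}b(x)/g(x)\}$. By Lemma 3, for uniform $\omega$, all challenged graphs have cycles with probability at most

$$
\prod_{x\text{ active}}\big(1-q_x+q_xy_x^{a_x}\big)\le\exp\Big(-N\sum_{x\text{ active}}g(x)(1-y_x)\Big).
$$

Indeed, a factor equals $1-Ng(x)(1-y_x)$ if $Ng(x)\le1$, and is at most $y_x^{Ng(x)}$ otherwise. Since $\sum_x\min\{g(x),b(x)\}\le1-\varepsilon$,

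$$
\sum_{x\text{ active}}g(x)(1-y_x)\ge1-\eta-e^{4\eta}(1-\varepsilon)\ge\varepsilon-6\eta=\varepsilon/2 .
$$

The expected number of seeds is at most $5L$. A union bound over seeds gives $F(e^\eta nb)\le5Le^{-5L}\le\delta/2$.

**The good type.** There is no seed with probability at most $e^{-3L}\le\delta/9$. Otherwise, pick a seed at random. Its challenged set $T$ has the law described above and is independent of the graphs. Each arc is present with probability $1-\exp(-e^{2\eta}/M)\ge e^\eta/M$, because $M\ge2/\eta$. So Lemma 4 applies to each $G_x$, and defines $\Gamma_x$ and $Y_x$.

We have $\mathbb E|T|\le N$. Also $e^{\eta\Lambda-1}/\Lambda\ge N^2$ if $\varepsilon_0$ is small. Hence some $x\in T$ has $\Gamma_x>\Lambda$ with probability at most $Ne^{1-N^2}\le\delta/4$.

Next, $q_xa_x\le2Ng(x)$ and $\lambda a_x\ge(\varepsilon+Lg(x))/48$. Using $\ln(1+48z)\le7\ln(2+z)$ for $z\ge0$, we get

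$$
\mathbb E\exp\Big(\lambda\sum_{x\in T}Y_x\Big)\le\exp\Big(9\lambda\sum_{x\text{ active}}q_xa_x\ln\Big(1+\frac1{\lambda a_x}\Big)\Big)\le e^{126\lambda NH}.
$$

By Markov's inequality, $\sum_{x\in T}Y_x>m-1$ with probability at most $e^{-3L}\le\delta/9$. If none of these three failures occurs, the seed and the shortest cycles form an accepted report. The failure probabilities sum to less than $0.9\delta$. $\square$

## 5. No Policy Does Better

A deficit of total mass $\varepsilon$ can be created at many scales: for $\varepsilon\le d\le1$, lower an $\varepsilon/d$ fraction of the mass by a factor $1-d$. We show that a policy has to pay for each dyadic scale separately.

Lemma 1 is too weak for this, because it ignores the samples the agent gains on the values whose probability goes up. To use those gains, we bound the second differences of $F$. Let $\mathcal T=\{1/2,1/4,1/8,\dots\}$, and write $z_+=\max\{z,0\}$.

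### 5.1. One Value

Let $\mathcal A$ be a measurable family of finite subsets of $(0,1)$ that is closed under taking finite supersets. For a finite set $D$, let $W(D)$ be the least size of a subset of $D$ in $\mathcal A$, with $W(D)=\infty$ if $D\notin\mathcal A$. Fix $\nu\ge0$, and let $f(z)$ be the probability that a Poisson process of rate $z\nu$ on $(0,1)$ belongs to $\mathcal A$. We write $\mathbb E[X;E]$ for the expectation of $X$ restricted to an event $E$.

**Lemma 5.** *Let $W=W(D)$, where $D$ is a Poisson process of rate $\nu$. There is an absolute constant $C_1$ such that*

$$
\sum_{d\in\mathcal T}\frac{\big(2f(1)-f(1-d)-f(1+d)\big)_+}{d}\ \le\ C_1\,\mathbb E[W;\,W<\infty].
$$

Each single term is at most $\mathbb E[W;W<\infty]$, by the argument of Lemma 1. The content of the lemma is that all scales share this one budget.

*Proof.* We may assume $\emptyset\notin\mathcal A$. We will show that for each $d\in\mathcal T$,

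$$
2f(1)-f(1-d)-f(1+d)\le C\,\mathbb E\big[\min\{1,dW\}^{3/2};\,W<\infty\big].\tag{2}
$$

This suffices, because $\sum_{d\in\mathcal T}d^{-1}\min\{1,dw\}^{3/2}\le6w$ for every $w\ge1$.

**Two independent completions.** Let $B,S_1,S_2$ be independent Poisson processes of rates $(1-d)\nu$, $d\nu$ and $d\nu$. Put $D_i=B\cup S_i$ and $U=B\cup S_1\cup S_2$. Since $\mathcal A$ is closed under supersets,

$$
\mathbf 1_{\mathcal A}(D_1)+\mathbf 1_{\mathcal A}(D_2)-\mathbf 1_{\mathcal A}(B)-\mathbf 1_{\mathcal A}(U)\le\mathbf 1\{B\notin\mathcal A,\ D_1\in\mathcal A,\ D_2\in\mathcal A\}.
$$

The expectation of the left side is the left side of (2). Below, $s$ ranges over $1,2,4,\dots,1/d$. Define

$$
\rho_s=\mathbf 1\{B\notin\mathcal A\}\Pr\big[W(D_1)\in[s,2s)\,\big|\,B\big],\qquad
E_s=\big\{B\notin\mathcal A,\ W(D_1),W(D_2)\in[s,2s)\big\}.
$$

Given $B$, the sets $D_1$ and $D_2$ are independent and identically distributed. So $\mathbb E\rho_s^2=\Pr[E_s]$, and the left side of (2) is at most

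$$
2\Pr[1/d<W<\infty]+\mathbb E\Big(\sum_s\rho_s\Big)^2\ \le\ 2\Pr[1/d<W<\infty]+4\sum_s(sd)^{-1/2}\Pr[E_s].\tag{3}
$$

Here we used the Cauchy–Schwarz inequality and $\sum_s(sd)^{1/2}\le4$.

**Bounding $\Pr[E_s]$.** Condition on $U$, and assume $U\in\mathcal A$, since otherwise $E_s$ fails. The points of $U$ are assigned independently to $S_1$, $S_2$ and $B$, with probabilities $d/(1+d)$, $d/(1+d)$ and $(1-d)/(1+d)$. Let $R$ be a smallest subset of $U$ in $\mathcal A$, chosen as a function of $U$ alone, and let $V=|R|=W(U)$. On $E_s$ we have $V<2s$, and $R$ meets $S_1\cup S_2$. There are three cases.

First, $R$ may meet both $S_1$ and $S_2$. This has probability at most $(Vd)^2$.

Second, $R$ may meet $S_1$ but not $S_2$. Then $R\subseteq D_1$, so $E_s$ forces $V=W(D_1)\in[s,2s)$. For such $V$, the set $R$ meets $S_1$ with probability at most $2sd$. Now condition also on $S_1$. This determines $D_2=U\setminus S_1$, and each point of $D_2$ lies in $S_2$ with conditional probability $d$. On $E_s$, a fixed smallest subset of $D_2$ in $\mathcal A$ has fewer than $2s$ points. It must meet $S_2$, because $B\notin\mathcal A$, and this has probability at most $2sd$. So this case contributes at most $4(sd)^2\,\mathbf 1\{s\le V<2s\}$.

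The third case is symmetric to the second. Altogether,

$$
\Pr[E_s\mid U]\le9(Vd)^2\,\mathbf 1\{V<2s\}.
$$

The sum of $(sd)^{-1/2}$ over $s>V/2$ is at most $5(Vd)^{-1/2}$, and it is empty unless $V<2/d$. Hence

$$
\sum_s(sd)^{-1/2}\Pr[E_s]\le45\,\mathbb E\big[(Vd)^{3/2};\,V<2/d\big].\tag{4}
$$

**Returning to rate $\nu$.** Given $U$ with $V<2/d$, the set $R$ avoids $S_2$ with probability $(1+d)^{-V}\ge e^{-2}$. When it does, $W(D_1)=V$. Therefore

$$
\mathbb E\big[(Vd)^{3/2};\,V<2/d\big]\le e^2\,\mathbb E\big[(Wd)^{3/2};\,W<2/d\big].
$$

Together with (3) and (4), this proves (2). $\square$

### 5.2. All Values

Different values also share a budget, since they compete for places in one report. Let $v^{x,\pm d}$ be $v$ with coordinate $x$ multiplied by $1\pm d$, and let

$$
\Delta_{x,d}F(v)=2F(v)-F(v^{x,-d})-F(v^{x,+d}).
$$

**Proposition 3.** *For every policy of size $m$ and every $v$,*

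$$
\sum_{x}\sum_{d\in\mathcal T}\frac{(\Delta_{x,d}F(v))_+}{d}\le C_1\,m\,F(v).
$$

*Proof.* In the Poisson dataset with means $v$, let $W_x$ be the least number of samples of value $x$ in an accepted report that the dataset contains. This is finite exactly when the dataset is accepted.

Condition on the samples of all other values. Apply Lemma 5 to the family of tag sets for $x$ that make the dataset accepted. Averaging, and using the convexity of $z_+$, bounds the inner sum by $C_1\mathbb E[W_x;\text{accepted}]$. Any one accepted report in the dataset shows that $\sum_xW_x\le m$. $\square$

To use Lemma 2, we also need to know that $n$ cannot be too small.

**Lemma 6.** *If $H\ge60$ and some policy certifies $g$, then $n=\Omega(LH^2/\varepsilon^2)$.*

This holds even if the principal sees the whole dataset. Appendix B derives it from the known lower bound for uniformity testing.

**Theorem 2.** *For every $g$ and every $n$, a policy that certifies $g$ has size $m=\Omega(LH/\varepsilon)$.*

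*Proof.* By Proposition 1, we may assume $H\ge60$. Put $\kappa=4\varepsilon/H\le\varepsilon$. By Lemma 6, $\gamma=4\sqrt{L/n}=O(\kappa)$. In particular, $\gamma\le1/2$ if $\varepsilon_0$ is small.

**A random perturbation.** For each $x$, let

$$
\mathcal T_x=\{d\in\mathcal T:\ d\ge4\kappa,\ \ g(x)\,d\le\kappa/L\}.
$$

For $t\in[0,1]$, draw independent multipliers $u_x$ as follows. For each $d\in\mathcal T_x$, the multiplier equals each of $1-d$ and $1+d$ with probability $t\kappa/(2d)$. Otherwise it equals $1$. Since $\sum_{d\in\mathcal T_x}\kappa/d\le1/2$, we have $\Pr[u_x=1]\ge1/2$. Let $v_x=(1+\gamma)ng(x)u_x$, and let $\Phi(t)=\mathbb E\,F(v)$, a polynomial in $t$.

**The acceptance probability falls slowly.** Differentiating one coordinate at a time gives

$$
\Phi'(t)=-\sum_x\sum_{d\in\mathcal T_x}\frac{\kappa}{2d}\,\mathbb E\big[\Delta_{x,d}F(v)\,\big|\,u_x=1\big]\ \ge\ -\kappa\,\mathbb E\sum_x\sum_{d\in\mathcal T}\frac{(\Delta_{x,d}F(v))_+}{d}.
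$$

By Proposition 3, $\Phi'(t)\ge-C_1\kappa m\,\Phi(t)$. By Lemma 2, $\Phi(0)\ge1-1.1\delta$. Thus

$$
\Phi(1)\ge e^{-C_1\kappa m}(1-1.1\delta).\tag{5}
$$

**The perturbed type is bad.** Take $t=1$. Let $\xi_x=g(x)(u_x-1)$ and $J=\sum_xg(x)|\mathcal T_x|$. The variables $\xi_x$ are independent and have mean zero, and

$$
|\xi_x|\le\frac\kappa L,\qquad \sum_x\mathbb E\,\xi_x^2=\kappa\sum_xg(x)^2\sum_{d\in\mathcal T_x}d\le\frac{2\kappa^2}{L},\qquad \sum_x\mathbb E|\xi_x|=\kappa J .
$$

With $z=1/(\varepsilon+Lg(x))$, counting powers of two gives

$$
|\mathcal T_x|\ge(\log_2z-4)_+\ge\ln(2+z)-5 .
$$

Hence $J\ge H-5$. By Bernstein's inequality, except with probability $3e^{-12L}\le\delta/10$,

$$
\Big|\sum_x\xi_x\Big|\le12\kappa\qquad\text{and}\qquad\sum_x|\xi_x|\ge\kappa J-12\kappa.\tag{6}
$$

Suppose (6) holds. Let $Z=1+\sum_x\xi_x$ and $b(x)=g(x)u_x/Z$. Then $b$ is a distribution, and

$$
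2\,d_{\rm TV}(b,g)\ge\sum_x|\xi_x|-|Z-1|\ge\kappa(H-29)\ge\kappa H/2=2\varepsilon .
$$

So $p(b)\le\delta$. Since $v=(1+\gamma)Znb$ and $Z\le1+12\kappa$, Lemma 2 gives

$$
F(v)\le\Big(\frac{(1+\gamma)(1+12\kappa)}{1-\gamma}\Big)^mF((1-\gamma)nb)\le1.1\,\delta\,e^{(3\gamma+12\kappa)m}.
$$

**Combining the bounds.** Allowing for the failure of (6), we obtain $\Phi(1)\le1.2\,\delta\,e^{(3\gamma+12\kappa)m}$. With (5), this yields

$$
\big((C_1+12)\kappa+3\gamma\big)\,m\ \ge\ \ln\frac{1-1.1\delta}{1.2\,\delta}\ \ge\ \frac L3 .
$$

Since $\gamma=O(\kappa)$, we conclude that $m=\Omega(L/\kappa)=\Omega(LH/\varepsilon)$. $\square$

**Corollary 1.** *For every $g$, $m^*=\Theta(LH/\varepsilon)$. In particular:*

*(a) If $g$ is uniform on $[k]$, then*
$$
m^*=\Theta\Big(\frac L\varepsilon\ln\Big(2+\min\Big\{\frac1\varepsilon,\frac kL\Big\}\Big)\Big).
$$
*Up to a constant factor, no distribution on $[k]$ requires more.*

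*(b) If $\delta=1/3$ and $\varepsilon$ is at most the least positive mass of $g$, then*
$$
m^*=\Theta\Big(\frac1\varepsilon\Big(1+\sum_xg(x)\ln\frac1{g(x)}\Big)\Big).
$$

*Proof.* Combine Theorems 1 and 2 and substitute into the definition of $H$. For the last claim in (a), every $g$ has $H\le\ln(2+1/\varepsilon)$. By Jensen's inequality, it also has $H\le\sum_{x:g(x)>0}g(x)\ln(2+1/(Lg(x)))\le\ln(2+k/L)$. $\square$

## 6. Conclusion

We have determined, up to constant factors, how many strategically selected samples certify a given distribution against all distant alternatives. Asking for cycles achieves a size of $L/\varepsilon$ times a truncated entropy (Theorem 1). No policy does better, because the second differences of its acceptance probability, over all values and all scales, share a budget proportional to $m$ (Proposition 3 and Theorem 2). The report size is bounded independently of the number of values, at the cost of a dataset that grows linearly with it (Proposition 2).

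Some questions remain. What is the least $n$ that permits the optimal order of $m$? We know its dependence on $k$, but not on $\varepsilon$ and $\delta$. How does (1) change if the principal must also accept every type within distance $\varepsilon/2$ of $g$? And is the cycle policy, suitably tuned, optimal in the leading constant?

## A. Proof of Lemma 4

We use Janson's inequality (Alon & Spencer, 2016, Chapter 8). Consider a family of sets of arcs, where the arcs are present independently. Let $\mu$ be the expected number of sets that are fully present. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting sets that are both fully present. Then no set is fully present with probability at most $e^{-\mu+\Delta/2}$.

We first show that for every integer $t\ge0$ with $at\le\Lambda$,

$$
\Pr[\Gamma>at]\le e^{1-\bar\mu},\qquad\text{where}\quad\bar\mu=\sum_{s=1}^t\frac{e^{\eta as}}{s}.\tag{7}
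$$

By monotonicity, we may take $\alpha=e^\eta/M$. Apply Janson's inequality to the cycles of length at most $at$. There are $[M(M-1)\cdots(M-s+1)]^a/s$ possible cycles of length $as$. Since $as^2\le\Lambda^2$ and $\bar\mu\le\Lambda e^{\eta\Lambda}$,

$$
\bar\mu\ge\mu\ge(1-\Lambda^2/M)\,\bar\mu\ge\bar\mu-1/2 .
$$

To bound $\Delta$, fix a cycle $C$. A different cycle $C'$ that shares an arc with $C$ alternates between $j\ge1$ paths of $C$ and $j$ paths of arcs outside $C$. Let the latter have lengths $\ell_1,\dots,\ell_j\ge1$. There are at most $\Lambda^{3j}$ choices for the shared paths and these lengths. The interior vertices of the outside paths lie in determined layers, so there are at most $M^{\sum_i\ell_i-j}$ choices for them. Given that $C$ is present, $C'$ is present with probability $\alpha^{\sum_i\ell_i}$, and $\sum_i\ell_i\le\Lambda$. Therefore

$$
\Delta\le\mu\,e^{\eta\Lambda}\sum_{j\ge1}(\Lambda^3/M)^j\le2\Lambda^4e^{2\eta\Lambda}/M\le1 .
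$$

This proves (7).

For the first claim of the lemma, take $t=\lfloor\Lambda/a\rfloor$ and keep only the last term of $\bar\mu$. Since $\eta a\le1$, that term is at least $e^{\eta\Lambda-1}/\Lambda$.

For the second claim, $e^{\eta as}/s\ge1/s+\eta a$ gives $\bar\mu\ge\ln(t+1)+2\lambda at$. So $\Pr[Y>at]\le e^{1-2\lambda at}/(t+1)$. This holds for all $t\ge0$, since the left side vanishes when $at>\Lambda$. As $\lambda a\le1/2$,

$$
\begin{aligned}
\mathbb E\,e^{\lambda Y}-1&=(e^{\lambda a}-1)\sum_{t\ge0}e^{\lambda at}\Pr[Y>at]\ \le\ 2e\lambda a\sum_{t\ge0}\frac{e^{-\lambda at}}{t+1}\\
&=2e^{1+\lambda a}\lambda a\,\ln\frac1{1-e^{-\lambda a}}\ \le\ 9\lambda a\ln\Big(1+\frac1{\lambda a}\Big).\qquad\square
\end{aligned}
$$

## B. Proof of Lemma 6

We use the following lower bound of Diakonikolas et al. (2018), which for constant $\delta$ is due to Paninski (2008). Let $K\ge2$, $0<\varepsilon'\le1/4$ and $\delta\le1/3$. Suppose a test distinguishes the uniform distribution on $[K]$ from all distributions at total variation distance at least $\varepsilon'$ from it, with both error probabilities at most $\delta$. Then it uses $\Omega(\sqrt{KL}/\varepsilon'^2)$ independent samples.

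Let $Q=n\varepsilon^2/L$. For each integer $j\ge1$ with $2^{-j}\ge\varepsilon$, let $w_j$ be the total $g$-mass of the values with $g(x)\le2^{-j}/L$. We claim that

$$
w_j\le16\cdot2^{-j}+O\big(Q^{2/5}2^{-j/5}\big).\tag{8}
$$

Suppose $w_j>16\cdot2^{-j}$. Put $\beta=2^{-j}/L$ and $K=\lfloor w_j/(2\beta)\rfloor\ge w_j/(4\beta)\ge2$. Greedily form disjoint groups $A_1,\dots,A_K$ of these values, each with $g$-mass in $[\beta,2\beta]$. For a distribution $r$ on $[K]$, let

$$
\theta_r=\Big(g-\beta\sum_{i}g(\cdot\mid A_i)\Big)+K\beta\sum_ir(i)\,g(\cdot\mid A_i).
$$

The first term is nonnegative and does not depend on $r$. So $\theta_r$ is a distribution, and one sample from $r$ suffices to generate a sample from it. If $r$ is uniform, then $\theta_r=g$. In general, $d_{\rm TV}(\theta_r,g)$ is $K\beta\ge w_j/4$ times the distance of $r$ from uniform.

Simulating the agent and the policy therefore tests uniformity on $[K]$ with $n$ samples, at distance $\varepsilon'=4\varepsilon/w_j\le1/4$. The cited bound gives $Q=\Omega(2^{j/2}w_j^{5/2})$, which proves (8).

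Finally, let $z=1/(\varepsilon+Lg(x))$. The number of indices $j$ for which $x$ contributes to $w_j$ is at least $(\log_2z-1)_+\ge\ln(2+z)-2$. Summing (8) over $j$ gives

$$
H-2\le\sum_jw_j\le16+O(Q^{2/5}).
$$

Since $H\ge60$, it follows that $Q=\Omega(H^{5/2})=\Omega(H^2)$. $\square$
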